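\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\intercal}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bd}{\mathbf d}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}

\title{Distributed Constraint-coupled Resource Allocation:\\
Optimal Violation Robustness under Persistent Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed resource allocation with a coupled inequality constraint when the decisions may be disturbed at every iteration, adversarially and with unknown magnitude. The recovery theorem of Wu, Zhu, Chen and Guan for this problem requires a disturbance-free period. Under the same assumptions on the problem, we develop a fading-buffer resource allocation (FBRA) algorithm whose guarantees hold for every disturbance sequence. Every undisturbed iterate is feasible, and convergence is exact and linear once the disturbances stop. While they persist, the fraction of violating iterations is at most $R\ln(1/\rho)/\ln K$, where $R$ is the radius of the network, $K$ is the gain from disturbance to reserved resource, and $\rho$ is the rate at which the reserve is released. We prove matching lower bounds on every connected graph, with no restriction on computation or message size. Among algorithms with the same accuracy, FBRA has exactly the smallest worst-case cumulative violation for every nonnegative profile of the net disturbance. Its violation frequency is exactly optimal if accuracy is required agent by agent, and optimal within a factor $4$ for $K\ge2$ if it is required only in total. A variant converges to the best safe allocation in hindsight.

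\medskip\noindent
\emph{Key words:} Distributed optimization; anytime feasibility; persistent disturbance; adaptive buffer; lower bound.
\end{abstract}

\section{Introduction}
In a distributed resource allocation problem (DRAP), networked agents divide a common budget so as to minimize their total cost. Dispatch in power grids, task scheduling and multi-robot coordination are typical examples. When the iterates of the algorithm are applied to a running system, the budget has to be respected during the computation and not only in the limit. This requirement is called anytime feasibility.

In operation, an agent rarely consumes exactly what it planned to. If such deviations are unpredictable and have no known bound, some violations are unavoidable. Holding back part of the budget makes them rarer, but moves the allocation away from the optimum. This paper determines how much robustness a network can obtain for a given loss of accuracy.

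\subsection{Related works}
Feasible distributed methods include the weighted gradient method of \cite{XB}, the barrier method of \cite{WMJ} and the safe gradient flow of \cite{MC}. Primal decomposition is used in \cite{Liu}, where each agent satisfies a local share of the constraint and feasibility therefore holds for any value of the auxiliary variables. Recent extensions treat bounded inputs \cite{LCD} and rapidly varying parameters \cite{YP}. In these extensions the current constraint data are known when the decision is made. Optimal linear rates for coupled equality constraints, without anytime feasibility, are given in \cite{Yar}.

The closest work is that of Wu, Zhu, Chen and Guan \cite{WZCG}. Their DanyRA algorithm combines a primal--dual iteration with a control barrier function (CBF) of rate $\gamma\in(0,1)$, and each of the $n$ agents keeps a buffer $\omega$. Their main result \cite[Theorem 1]{WZCG} has three parts. The iterates converge to a neighborhood of the optimum whose size is controlled by $\omega$. A violation is removed within $\ln(C/(n\omega))/\ln(1/(1-\gamma))$ iterations, where $C$ depends on its size. Feasibility is then maintained. The last two parts assume that no further disturbance occurs, and no convergence rate is given for inequality constraints. Persistent disturbances and adaptive buffers are listed in \cite{WZCG} as open problems.

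For a single decision maker, adaptive margins are well studied. Average violation rates are controlled in adaptive conformal inference \cite{GC} and disturbance-adaptive predictive control \cite{SJ}, and finite mistake bounds for online control appear in \cite{Ho}. Srinivas \cite{Sri} shows that prediction intervals within a factor $K$ of the best fixed length cost a multiplicative overhead of order $\ln(\text{range})/\ln K$ in mistakes, and that a doubling search attains it. Our bound for a buffer that never fades is the network counterpart of that result. A feedback delay commonly multiplies such bounds by the delay \cite{WO}. In a network, however, the delay is not given. The reserve is a sum of local reserves, so it can react to a disturbance that no single agent has seen in full. Deciding whether this helps is the main difficulty below.

\subsection{Contribution}
We obtain three results.

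1) Theorem \ref{thm:main} extends the three guarantees of \cite[Theorem 1]{WZCG} to arbitrary disturbance sequences, under the same assumptions on the costs, the constraint and the graph. It gives a linear rate, recovery in one iteration without a permanent buffer, and a bound on the number of violations in every time window. The bound can be made independent of the network. Alternatively, the buffer can be sized by the \emph{net} disturbance, in which local disturbances cancel, and the bound is then proportional to the radius $R$.

2) Theorem \ref{thm:lower} shows that the second option is optimal on every graph and for every problem instance with a tight constraint. It identifies the trade-off between accuracy and robustness as
\[
\nu\,\ln K=R\,\ln(1/\rho),
\]
where $\nu<1$ is the worst-case frequency of violations. This relation is exact under agent-wise accuracy requirements. Under an aggregate requirement it is exact up to a factor that tends to $1$ as $K\to\infty$.

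3) Theorem \ref{thm:hind} gives exact convergence, under persistent disturbances, to the cheapest fixed allocation that would never have violated the constraint. The number of violations can grow as slowly as desired, but cannot be made finite.

Several ingredients are borrowed. The minimum buffer comes from \cite{WZCG}, and one-step recovery is inherent in primal decomposition \cite{Liu}. The linear rate follows the quadratic-growth argument of \cite{NNG}. Sums are collected by pipelined convergecast \cite{Pel}. The lower bound combines locality \cite{Lin}, additive secret sharing \cite{CDN} and symmetrization to a univariate polynomial \cite{MP}. What we claim as new are the guarantees under persistent disturbances and their optimality.

Sections \ref{sec:prob} and \ref{sec:alg} present the model and the algorithm. Section \ref{sec:conv} contains the upper and lower bounds, Section \ref{sec:hind} the hindsight result, and Section \ref{sec:ex} an example. All proofs are in the appendices.

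\emph{Notations:} Bold letters stack the vectors of all agents, and $\bA=\operatorname{blkdiag}(A_1,\dots,A_n)$. The order $\preccurlyeq$, the positive part $[\cdot]_+$ and maxima of vectors are taken entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_l$ for a standard basis vector, $\one$ for the all-ones vector, and $\one_{\mathcal S}$ for the indicator vector of a set $\mathcal S$. For a matrix of full row rank, $A^\dagger=A^\tr(AA^\tr)^{-1}$.

\section{Problem Formulation}\label{sec:prob}
As in \cite{WZCG}, agents $i\in\mathcal N=\{1,\dots,n\}$, $n\ge2$, solve
\begin{equation}\label{eq:P}
\min_{\bx}\ f(\bx)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^nA_ix_i\preccurlyeq D:=\sum_{i=1}^n d_i .
\end{equation}
Each $f_i:\R^p\to\R$ is convex and differentiable, each $A_i\in\R^{m\times p}$ has full row rank, and an optimal solution $\bx^\star$ exists. The singular values of all the $A_i$ lie in $[\underline\sigma,\bar\sigma]$ with $\underline\sigma>0$.

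\begin{assumption}\label{as:1}
The communication graph $\mathcal G$ is undirected and connected. Its weight matrix $\mathcal W=[w_{i,j}]$ is symmetric and doubly stochastic, and for $i\ne j$ we have $w_{i,j}>0$ exactly when $j$ belongs to the neighbor set $\mathcal N_i$.
\end{assumption}

The Laplacian $\mathcal L=I-\mathcal W$ has eigenvalues in $[0,2]$, and $\underline\sigma_{\mathcal L}$ denotes the smallest positive one. Let $\dist(i,j)$ be the hop distance, $R=\min_i\max_j\dist(i,j)$ the radius, and $\Delta=\max_{i,j}\dist(i,j)$ the diameter.

In iteration $k=1,2,\dots$ neighbors exchange messages once, and agent $i$ then issues a \emph{command} $u_{i,k}$. The realized decision is
\begin{equation}\label{eq:dist}
x_{i,k}=u_{i,k}+\xi_{i,k}.
\end{equation}
Agent $i$ measures $x_{i,k}$, and hence $\xi_{i,k}$, at the end of the iteration. The disturbances $\xi_{i,k}\in\R^p$ are arbitrary and may depend on the commands. We put $\xi_{i,k}=0$ for $k\le0$. An isolated perturbation of the decision, as in \cite{WZCG}, is the case where only one $\boldsymbol\xi_k$ is nonzero.

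The constraint is affected only by the \emph{net disturbance} $s_k=\sum_iA_i\xi_{i,k}$. Iteration $k$ is \emph{violating} if $\sum_iA_ix_{i,k}\not\preccurlyeq D$. With $V_T$ the number of violating iterations among the first $T$, the \emph{violation frequency} is $\nu=\limsup_{T\to\infty}V_T/T$. We seek feasible commands that stay close to $\bx^\star$ and make violations as rare as possible.

\section{Algorithm Development}\label{sec:alg}
FBRA consists of a nominal iteration, which is feasible and does not depend on the disturbances, and a buffer that is subtracted from it.

\emph{Nominal iteration.} Let $\psi_{i,j}=-\psi_{j,i}\in\R^m$ be the resource that agent $i$ receives from its neighbor $j$, and let $\delta_i\succcurlyeq0$ be the part of its share that it leaves unused. Let $\Pi_i=I-A_i^\dagger A_i$ and $z_i\in\ker A_i$. The nominal decision is
\begin{equation}\label{eq:v}
v_{i,k}=z_{i,k}+A_i^\dagger\Big(d_i+\sum_{j\in\mathcal N_i}\psi_{i,j,k}-\delta_{i,k}\Big).
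\end{equation}
Agent $i$ sends the price $\lambda_{i,k}=-(A_i^\dagger)^\tr\nabla f_i(v_{i,k-1})$ to its neighbors and updates
\begin{equation}\label{eq:core}
\begin{aligned}
z_{i,k}&=z_{i,k-1}-\alpha\Pi_i\nabla f_i(v_{i,k-1}),\\
\psi_{i,j,k}&=\psi_{i,j,k-1}+\alpha w_{i,j}(\lambda_{i,k}-\lambda_{j,k}),\\
\delta_{i,k}&=[\delta_{i,k-1}-\alpha\lambda_{i,k}]_+ .
\end{aligned}
\end{equation}

\emph{Fading buffer.} Fix a rooted spanning forest of $\mathcal G$. The agents of one tree $c$ pool their disturbances. The \emph{level} of the disturbance at time $k$ is
\begin{equation}\label{eq:level}
a_k=\sum_c a_{c,k},\qquad a_{c,k}=\Big\|\Big[\sum_{i\in c}A_i\xi_{i,k}\Big]_+\Big\|_\infty ,
\end{equation}
so that $s_k\preccurlyeq a_k\one$. Let $h_i$ be the depth of agent $i$ and $r=\max\{1,\max_ih_i\}$. Let $\hat s_{i,t}$ be the sum of $A_j\xi_{j,t}$ over the subtree rooted at $i$. In iteration $k$, each non-root agent sends $\hat s_{i,k-1-r+h_i}$ to its parent. This lets the root of $c$ compute $a_{c,k-r}$ (Proposition \ref{prop:1}).

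Choose a gain $K>1$, a fading rate $\rho\in(0,1]$ and a floor $\omega\ge0$. Starting from $\beta_{i,0}=0$, set
\begin{equation}\label{eq:beta}
\beta_{i,k}=\begin{cases}\max\{\rho\beta_{i,k-1},\,K\rho^{r}a_{c,k-r}\}&\text{if $i$ is the root of $c$},\\ \rho\,\beta_{j,k-1}&\text{if $j$ is the parent of $i$}.\end{cases}
\end{equation}
Finally, choose shares $\pi_i\ge0$ that sum to one on each tree, and command
\begin{equation}\label{eq:u}
u_{i,k}=v_{i,k}-(\omega+\pi_i\beta_{i,k})A_i^\dagger\one .
\end{equation}
This is the point closest to $v_{i,k}$ that consumes $\omega+\pi_i\beta_{i,k}$ less of every resource. It plays the role of the CBF correction in \cite{WZCG}, with the whole correction made in one step.

\begin{algorithm}[ht]
\caption{FBRA algorithm (agent $i$)}
\begin{algorithmic}[1]
\STATE Initialization: $z_{i,0}\in\ker A_i$, $\delta_{i,0}\succcurlyeq0$, $\psi_{i,j,0}=-\psi_{j,i,0}$ (e.g., all zero), $\beta_{i,0}=0$, and $v_{i,0}$ from \eqref{eq:v}.
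\FOR{$k=1,2,\dots$}
\STATE \emph{Exchange:} send $\lambda_{i,k}$ to the neighbors, $\hat s_{i,k-1-r+h_i}$ to the parent, and $\beta_{i,k-1}$ to the children.
\STATE \emph{Nominal update:} apply \eqref{eq:core} and \eqref{eq:v}.
\STATE \emph{Buffer update:} apply \eqref{eq:beta}.
\STATE \emph{Command:} issue \eqref{eq:u} and measure $\xi_{i,k}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The design enters our bounds through
\[
\tau=r+\max\{h_i:\pi_i>0\},\qquad \bar\pi=\max_c\Big(\sum_{i\in c}\pi_i^2\Big)^{1/2}\le1 .
\]
Three configurations are of particular interest.
\begin{itemize}
\item[(L)] \emph{Local.} Every agent is its own tree. Then $\tau=1$, and the buffer needs no communication.
\item[(C)] \emph{Central.} There is one breadth-first tree, rooted at a center of $\mathcal G$, and the root has share $1$. Then $\tau=R$ and $a_k=\|[s_k]_+\|_\infty$.
\item[(U)] \emph{Uniform.} The same tree is used with $\pi_i=1/n$. Then $\tau=2R$ and $\bar\pi=n^{-1/2}$.
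\end{itemize}
Each iteration takes one gradient per agent and at most $2m+1$ numbers per message. Besides the nominal variables, an agent stores $O(r)$ vectors in $\R^m$. Unlike the messages of DanyRA, the prices $\lambda_{i,k}$ are linear images of local gradients. If this is undesirable, any method that produces feasible points $\bv_k$ can replace \eqref{eq:v}--\eqref{eq:core}, since the violation bounds use nothing else about it.

\section{Convergence Analysis}\label{sec:conv}
We first bound the error and the violations of FBRA, and then show that the resulting trade-off is optimal. The assumptions on the costs are those of \cite{WZCG}.

\begin{assumption}\label{as:2}
Every gradient $\nabla f_i$ is $\ell$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:3}
There is $\mu>0$ such that $(x-x_i^\star)^\tr(\nabla f_i(x)-\nabla f_i(x_i^\star))\ge\mu\|x-x_i^\star\|^2$ for all $i$ and $x\in\R^p$.
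\end{assumption}

\subsection{Convergence Analysis for FBRA Algorithm}

\begin{proposition}\label{prop:1}
FBRA can be executed with one exchange per iteration. For every agent $i$ of a tree $c$,
\begin{equation}\label{eq:closed}
\beta_{i,k}=K\max_{t\le k-r-h_i}\rho^{k-t}a_{c,t}.
\end{equation}
Moreover,
\begin{equation}\label{eq:slack}
D-\sum_iA_iu_{i,k}=\sum_i\delta_{i,k}+\Big(n\omega+\sum_i\pi_i\beta_{i,k}\Big)\one .
\end{equation}
\end{proposition}
\noindent\emph{Proof:} Appendix \ref{app:prop}.

\medskip
Define the constants
\[
\Gamma=\max\{1,3/\underline\sigma^2\},\qquad H=(1+6n\bar\sigma^2/\underline\sigma_{\mathcal L})^{1/2},\qquad \theta=(1+\alpha\mu/H^2)^{-1/2}<1 .
\]

\begin{lemma}\label{lem:core}
Let Assumptions \ref{as:1}--\ref{as:3} hold and $0<\alpha\le1/(\ell\Gamma)$. Then $\|\bv_k-\bx^\star\|\le C\theta^k$ for all $k\ge0$, where $C=\sqrt\Gamma H\|\bv_0-\bx^\star\|$.
\end{lemma}
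\noindent\emph{Proof:} Appendix \ref{app:core}.

\medskip
The recent size of the disturbance is measured by $\Phi_k=\sum_c\max_{t<k}\rho^{k-t}a_{c,t}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold, and let $0<\alpha\le1/(\ell\Gamma)$, $K>1$, $0<\rho\le1$, $\omega\ge0$. For every disturbance sequence, FBRA has the following properties.

i) For all $k\ge1$,
\begin{equation}\label{eq:acc}
\|\bu_k-\bx^\star\|\le C\theta^k+\frac{\sqrt m}{\underline\sigma}\big(\sqrt n\,\omega+K\bar\pi\,\Phi_k\big).
\end{equation}
Suppose that $\omega=0$ and $\rho<1$. Then $a_k\to0$ implies $\bu_k\to\bx^\star$. If the disturbances eventually stop, then $\|\bx_k-\bx^\star\|=O(\max\{\theta,\rho\}^k)$.

ii) Every command is feasible, and iteration $k$ can be violating only if
\begin{equation}\label{eq:record}
a_k>n\omega+K\max_{t\le k-\tau}\rho^{k-t}a_t .
\end{equation}
In particular, $\bx_k$ is feasible whenever $\boldsymbol\xi_k=0$, whatever happened earlier.

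iii) Consider any $T$ consecutive iterations, of which $V\ge1$ are violating. Let $\underline a$ be the level at the first violating one, and $\bar a$ the largest level in the window. Then $\underline a>n\omega$ and
\begin{equation}\label{eq:count}
V\le\tau\Big(1+\frac{T\ln(1/\rho)+\ln(\bar a/\underline a)}{\ln K}\Big).
\end{equation}
If all $T$ iterations are violating and $K\rho^\tau>1$, then
\begin{equation}\label{eq:run}
T\le\tau\Big(1+\frac{\ln(\bar a/\underline a)}{\ln(K\rho^\tau)}\Big).
\end{equation}
\end{theorem}
\noindent\emph{Proof:} Appendix \ref{app:main}.

\medskip
For bounded disturbances, \eqref{eq:count} has two consequences, and neither requires the agents to know the bound. First,
\begin{equation}\label{eq:freq}
\nu\le\min\Big\{1,\frac{\tau\ln(1/\rho)}{\ln K}\Big\}.
\end{equation}
Second, let $\rho=1$, $\omega>0$ and $\sup_ka_k\le\bar a$ with $\bar a\ge n\omega$. Then the \emph{total} number of violations is finite:
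\begin{equation}\label{eq:total}
\sup_TV_T\le\tau\Big(1+\frac{\ln(\bar a/(n\omega))}{\ln K}\Big).
\end{equation}

The logarithm in \eqref{eq:total} has the same form as the recovery time of \cite{WZCG}. There it is paid for each disturbance, and only if that disturbance is followed by a quiet period. Here it is paid once for the entire infinite sequence. Inequality \eqref{eq:run} is a recovery deadline that remains valid while the disturbance continues.

Parts i) and ii) with $\omega=0$ also show that isolated disturbances force no trade-off between accuracy and recovery time. The trade-off described in \cite[Section 4.2]{WZCG} is thus specific to DanyRA. A trade-off that binds every algorithm appears when the disturbances persist.

\subsection{Trade-off between Convergence Accuracy and Violation Robustness}
We compare FBRA with all algorithms that respect the communication graph. By a \emph{distributed algorithm} we mean any rule in which $u_{i,k}$ is a function of the problem data and of those $\xi_{j,t}$ for which
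\begin{equation}\label{eq:local}
t<k\quad\text{and}\quad\dist(i,j)\le k-t .
\end{equation}
This covers every deterministic method with one exchange per iteration. Messages, memory and computation are unlimited, and every agent may know $\mathcal G$ and all of problem \eqref{eq:P}.

Fix an instance of \eqref{eq:P} and a resource $l$. For lower bounds it suffices to use \emph{disturbances along $l$}, namely $\xi_{i,k}=y_{i,k}A_i^\dagger e_l$ with scalars $y_{i,k}$. For these we identify the net disturbance with the scalar $s_k=\sum_iy_{i,k}$. The \emph{reserve} of resource $l$ is
\[
g_k=\sum_ig_{i,k},\qquad g_{i,k}=e_l^\tr(d_i-A_iu_{i,k}).
\]
The budget of resource $l$ is exceeded at time $k$ by $[s_k-g_k]_+$.

\begin{definition}\label{def:adm}
Let $K>1$ and $0<\rho\le1$, and let $(b_k)$ be a bounded nonnegative sequence, called the baseline. A distributed algorithm is \emph{admissible} if, for all disturbances along $l$ and all $k$,
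\begin{equation}\label{eq:adm}
0\le g_k\le b_k+K\max_{t<k}\rho^{k-t}|s_t| .
\end{equation}
It is \emph{agent-wise admissible} if, in addition, there are fixed numbers $b_{i,k}$ and $\pi_i\ge0$, with $\sum_ib_{i,k}=b_k$ and $\sum_i\pi_i=1$, such that always
\begin{equation}\label{eq:agent}
g_{i,k}\le b_{i,k}+\pi_iK\max_{t<k}\rho^{k-t}|s_t| .
\end{equation}
\end{definition}

The left inequality in \eqref{eq:adm} is anytime feasibility. The right one is a weak form of accuracy. Indeed, suppose that resource $l$ is tight at $\bx^\star$, and let $\lambda^\star\succcurlyeq0$ be a Lagrange multiplier of \eqref{eq:P}. For a feasible command, the Cauchy--Schwarz inequality and convexity give
\[
g_k\le\sqrt n\,\bar\sigma\|\bu_k-\bx^\star\|,\qquad \lambda_l^\star g_k\le f(\bu_k)-f(\bx^\star).
\]
So a fading bound on the error implies \eqref{eq:adm}, with rescaled constants. The same holds for a fading bound on the cost if $\lambda_l^\star>0$. Likewise, fading bounds on the individual errors $\|u_{i,k}-x_i^\star\|$ imply \eqref{eq:agent}.

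For a nonnegative sequence $(s_k)$, define
\begin{equation}\label{eq:ghat}
\hat g_k=b_k+K\max_{t\le k-R}\rho^{k-t}s_t .
\end{equation}
By Proposition \ref{prop:1}, FBRA in configuration (C) is agent-wise admissible with baseline $b_k=n\omega+e_l^\tr\sum_i\delta_{i,k}$, and its reserve is exactly $\hat g_k$. If $l$ is tight at $\bx^\star$, then $b_k\to n\omega$ by Lemma \ref{lem:core}.

Definition \ref{def:adm} permits a larger reserve than $\hat g_k$, because it allows a reaction to the last $R-1$ disturbances. The next lemma shows that no algorithm can guarantee this reaction.

\begin{lemma}\label{lem:key}
Fix $K$, $\rho$, $(b_k)$ and a bounded nonnegative sequence $(s_k)$. All disturbances below are along $l$ and have net $(s_k)$.

a) For every $\epsilon>0$ there is a uniformly bounded random disturbance under which every admissible algorithm satisfies $\E g_k\le\hat g_k+\epsilon$ for all $k$.

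b) Under any disturbance, every agent-wise admissible algorithm satisfies $g_k\le\hat g_k$ for all $k$.

c) If only one endpoint of a diameter of $\mathcal G$ is disturbed, every admissible algorithm satisfies $g_k\le2b_k+2K\max_{t\le k-\lceil\Delta/2\rceil}\rho^{k-t}s_t$ for all $k$.
\end{lemma}
\noindent\emph{Proof:} Appendix \ref{app:key}.

\medskip
Part a) is the main step. It is not immediate from locality, because the agents can make the total reserve any linear function of $s_{k-1}$ without communicating. Also, \eqref{eq:adm} does not bound the individual terms $g_{i,k}$. The proof hides the net disturbance in random shares and shows that the averaged reserve becomes a polynomial in the amplitude of the recent net disturbance. This polynomial is nonnegative by feasibility and grows at most linearly by accuracy, so it is constant.

For a given algorithm, let $\nu^\star$ be the supremum of $\nu$ over all bounded disturbances.

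\begin{theorem}\label{thm:lower}
The following hold on every connected graph and for every instance of \eqref{eq:P}.

i) For every bounded nonnegative sequence $(s_k)$ and every $T$, every admissible algorithm satisfies
\begin{equation}\label{eq:over}
\sup\ \sum_{k=1}^T[s_k-g_k]_+\ \ge\ \sum_{k=1}^T[s_k-\hat g_k]_+ ,
\end{equation}
where the supremum is over bounded disturbances along $l$ with net $(s_k)$. FBRA in configuration (C), with its own baseline, attains equality.

ii) Let $\rho<1$ and $b_k\to0$. Every agent-wise admissible algorithm satisfies
\begin{equation}\label{eq:law}
\nu^\star\ge\min\Big\{1,\frac{R\ln(1/\rho)}{\ln K}\Big\}.
\end{equation}
Every admissible algorithm satisfies, for all $\Lambda>1$,
\begin{equation}\label{eq:law2}
\nu^\star\ge\Big(1-\frac1\Lambda\Big)\min\Big\{1,\frac{R\ln(1/\rho)}{\ln(\Lambda K)}\Big\}
\quad\text{and}\quad
\nu^\star\ge\min\Big\{1,\frac{\lceil\Delta/2\rceil\ln(1/\rho)}{\ln(2K)}\Big\}.
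\end{equation}
Inequality \eqref{eq:law} and the second bound in \eqref{eq:law2} hold even if only one agent is disturbed.

iii) Let $\rho=1$, $b_k\to b_\infty>0$ and $\bar a\ge b_\infty$. For every admissible algorithm and every $\Lambda>1$, the supremum of the total number of violations, over bounded disturbances along $l$ with $0\le s_k\le\bar a$, is at least
\[
\Big(1-\frac1\Lambda\Big)R\,\Big\lfloor\frac{\ln(\bar a/b_\infty)}{\ln(\Lambda(K+1))}\Big\rfloor .
\]
\end{theorem}
\noindent\emph{Proof:} Appendix \ref{app:lower}.

\medskip
Suppose that resource $l$ is tight at $\bx^\star$, and run FBRA in configuration (C) with $\omega=0$. Its baseline tends to zero, and \eqref{eq:freq} coincides with \eqref{eq:law}. Hence \emph{the minimax violation frequency of agent-wise admissible algorithms with vanishing baseline is exactly} $\min\{1,R\ln(1/\rho)/\ln K\}$.

Now consider all admissible algorithms. Taking $\Lambda=4$ in \eqref{eq:law2} shows that FBRA is within a factor $4$ of the optimal frequency whenever $K\ge2$. Taking $\Lambda=\ln K$ shows that the factor tends to $1$ as $K\to\infty$, uniformly in $\mathcal G$ and $\rho$. We do not determine the optimal frequency in this larger class exactly, and our bounds are far apart when $K$ is close to $1$. For the cumulative violation \eqref{eq:over} there is no gap for any $K>1$. Part iii) shows that both the factor $R$ and the logarithm in \eqref{eq:total} are necessary.

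\emph{Remark:} The random disturbance of Lemma \ref{lem:key}a) has local components that are large compared with its net. The single-agent statements in Theorem \ref{thm:lower}ii) show that the order $R$ does not rely on this, since $\lceil\Delta/2\rceil\ge R/2$. Configuration (L) avoids the factor $R$ only because it is not admissible: it holds a reserve even when the local disturbances cancel.

\section{DRAPs with a Hindsight Benchmark}\label{sec:hind}
If the disturbances never fade, $\bx^\star$ is not the natural target. Suppose that they are bounded, let $\bar s=\sup_k[s_k]_+\in\R^m$, and let $\bx^\circ$ solve \eqref{eq:P} with $D$ replaced by $D-\bar s$. Then $\bx^\circ$ is the cheapest constant command that is feasible both without disturbance and under every disturbance that occurs.

To reach $\bx^\circ$ we move the buffer inside the optimization. Use the tree of configuration (C), and choose a positive nonincreasing sequence $\omega_k\to0$. In \eqref{eq:v}, the root $i$ replaces $d_i$ by
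\begin{equation}\label{eq:inloop}
d_i-\omega_k\one-\max_{t\le k-R}[s_t]_+ .
\end{equation}
Every agent commands $u_{i,k}=v_{i,k}$.

\begin{theorem}\label{thm:hind}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let every $f_i$ be $\mu$-strongly convex, and let $0<\alpha\le1/(\ell\Gamma)$.

i) For every bounded disturbance, the commands of this variant are feasible and $\bu_k\to\bx^\circ$.

ii) For every bounded disturbance, the variant satisfies $V_T\le R\|\bar s\|_1/\omega_T$ for all $T$.

iii) Let $m=1$ and let the constraint be tight at $\bx^\star$. If a distributed algorithm satisfies $\bu_k\to\bx^\circ$ for every bounded disturbance, then some bounded disturbance makes it violate the constraint infinitely often.
\end{theorem}
\noindent\emph{Proof:} Appendix \ref{app:hind}.

\medskip
Since $\omega_k$ may decay arbitrarily slowly, $V_T$ can be made to grow arbitrarily slowly, at the price of slower convergence. By iii), it cannot be kept bounded.

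\section{Numerical Example}\label{sec:ex}
The following numbers are evaluated from the theorems, not simulated. Take a ring of $n=14$ agents, so that $R=7$, with $A_i=I$ and a tight resource. Let $K=10$, and let the entries of every $\xi_{i,k}$ be arbitrary numbers in $[-50,50]$. The experiments in \cite{WZCG} apply a perturbation of this size once every $500$ iterations. Here it may occur at every iteration.

With $\rho=1$ and $\omega=0.01$, inequality \eqref{eq:total} allows at most $4$ violations over the infinite horizon in configuration (L), and at most $32$ in configuration (C). The two differ in accuracy. If the disturbances alternate between $50\cdot\one$ and $-50\cdot\one$ around the ring, the total adaptive buffer is $3500$ in (L) and zero in (C).

With $\rho=0.99$ and $\omega=0$, configuration (C) has violation frequency at most $3.06\%$. By \eqref{eq:law}, no agent-wise admissible algorithm with vanishing baseline has a better worst-case frequency. By \eqref{eq:law2} with $\Lambda=5$, no admissible one goes below $1.43\%$.

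\section{Conclusion}
We extended anytime feasibility and violation robustness for DRAPs to persistent disturbances of unknown size. A fading buffer gives feasible commands, exact linear convergence once the disturbances stop, and a bound on the violations in every time window. When the buffer is sized by the net disturbance, the cost of decentralization is the radius of the graph, and no distributed algorithm with the same accuracy avoids it. Open questions include the exact violation frequency under aggregate accuracy, time-varying graphs, and local constraints that limit how much reserve an agent can hold.

\appendix
\section{Proof of Proposition \ref{prop:1}}\label{app:prop}
In iteration $k$, a non-root agent $i$ must send $\hat s_{i,t}$ with $t=k-1-r+h_i$. Since $h_i\le r$, we have $t\le k-1$, so the agent has already measured $\xi_{i,t}$. Each child $j$ has depth $h_i+1$, so in iteration $k-1$ it sent $\hat s_{j,t}$ for the same $t$. Sums with $t\le0$ are zero. By induction on $k$, all messages can be formed. In iteration $k$ the root receives the sums of its children for time $k-r\le k-1$, so it can compute $a_{c,k-r}$.

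Unrolling \eqref{eq:beta} gives \eqref{eq:closed} at the roots. The other agents follow by induction on the depth.

The updates \eqref{eq:core} preserve $z_i\in\ker A_i$, $\delta_i\succcurlyeq0$ and $\psi_{i,j}=-\psi_{j,i}$. Multiply \eqref{eq:v} by $A_i$ and sum over $i$. The transfers cancel, so
\begin{equation}\label{eq:vfeas}
\sum_iA_iv_{i,k}=D-\sum_i\delta_{i,k}.
\end{equation}
Together with \eqref{eq:u}, this gives \eqref{eq:slack}. \qed

\section{Proof of Lemma \ref{lem:core}}\label{app:core}
\emph{Reformulation.} Orient the edges, and for an oriented edge $(i,j)$ put $\phi_{(i,j)}=\psi_{i,j}/\sqrt{w_{i,j}}$. Let $B$ be the matrix with columns $\sqrt{w_{i,j}}(e_i-e_j)$, and let $\bB=B\otimes I_m$. Then $\bB\bB^\tr=\mathcal L\otimes I_m$. Write $\Pi=I-\bA^\dagger\bA$ and
\[
\eta=(\mathbf z,\boldsymbol\phi,\boldsymbol\delta),\qquad \mathcal K=\{\eta:\bA\mathbf z=0,\ \boldsymbol\delta\succcurlyeq0\},\qquad M=[\,\Pi\ \ \bA^\dagger\bB\ \ {-\bA^\dagger}\,].
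\]
For $\eta\in\mathcal K$, formula \eqref{eq:v} reads $\bv(\eta)=\bA^\dagger\bd+M\eta$. Let $F(\eta)=f(\bA^\dagger\bd+M\eta)$. With $\boldsymbol\lambda=-(\bA^\dagger)^\tr\nabla f(\bv(\eta))$, the gradient is $\nabla F=(\Pi\nabla f,-\bB^\tr\boldsymbol\lambda,\boldsymbol\lambda)$. So \eqref{eq:core} is the projected gradient step
\[
\eta_k=\operatorname{proj}_{\mathcal K}\big(\eta_{k-1}-\alpha\nabla F(\eta_{k-1})\big).
\]
The two terms of $MM^\tr=\Pi+\bA^\dagger(\bB\bB^\tr+I)(\bA^\dagger)^\tr$ have orthogonal ranges, and $\|\bB\bB^\tr\|\le2$. Hence $\|M\|^2\le\Gamma$, and $F$ is convex with an $\ell\Gamma$-Lipschitz gradient.

\emph{Quadratic growth.} For $\eta\in\mathcal K$, the point $\bv=\bv(\eta)$ is feasible by \eqref{eq:vfeas}, so $\nabla f(\bx^\star)^\tr(\bv-\bx^\star)\ge0$. Integrating Assumption \ref{as:3} along the segment from $\bx^\star$ to $\bv$ gives
\begin{equation}\label{eq:qg}
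F(\eta)-f(\bx^\star)\ge\frac\mu2\|\bv(\eta)-\bx^\star\|^2 .
\end{equation}

\emph{Error bound.} Let $\mathcal K^\star=\{\eta\in\mathcal K:\bv(\eta)=\bx^\star\}$. We claim that this closed set is nonempty and that
\begin{equation}\label{eq:eb}
\dist(\eta,\mathcal K^\star)\le H\|\bv(\eta)-\bx^\star\|\qquad\text{for all }\eta\in\mathcal K .
\end{equation}
Fix $\eta\in\mathcal K$ and put $\mathbf o=\bA(\bv-\bx^\star)=\bd+\bB\boldsymbol\phi-\boldsymbol\delta-\bA\bx^\star$. With $\delta^\star=D-\sum_iA_ix_i^\star\succcurlyeq0$, we have $\sum_io_i=\delta^\star-\sum_i\delta_i$.

We first construct $\boldsymbol\delta'\succcurlyeq0$ with $\sum_i\delta'_i=\delta^\star$, one resource at a time. If the entries of $\boldsymbol\delta$ for that resource sum to less than required, add the deficit to one agent. Otherwise scale all of them down. In both cases the change has $1$-norm equal to the absolute value of the corresponding entry of $\sum_io_i$. Hence
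\[
\|\boldsymbol\delta'-\boldsymbol\delta\|\le\Big\|\sum_io_i\Big\|\le\sqrt n\|\mathbf o\| .
\]
The blocks of $\boldsymbol\delta'-\boldsymbol\delta-\mathbf o$ sum to zero, so this vector lies in the range of $\bB$. There is therefore $\boldsymbol\phi'$ with
\[
\bB(\boldsymbol\phi'-\boldsymbol\phi)=\boldsymbol\delta'-\boldsymbol\delta-\mathbf o,\qquad \|\boldsymbol\phi'-\boldsymbol\phi\|^2\le\frac{4n\|\mathbf o\|^2}{\underline\sigma_{\mathcal L}} .
\]
Then $\bd+\bB\boldsymbol\phi'-\boldsymbol\delta'=\bA\bx^\star$, so $\eta'=(\Pi\bx^\star,\boldsymbol\phi',\boldsymbol\delta')$ belongs to $\mathcal K^\star$. We have $\mathbf z=\Pi\bv$, $\|\mathbf o\|\le\bar\sigma\|\bv-\bx^\star\|$ and $\underline\sigma_{\mathcal L}\le2$. Thus
\[
\|\eta-\eta'\|^2\le\Big(1+n\bar\sigma^2+\frac{4n\bar\sigma^2}{\underline\sigma_{\mathcal L}}\Big)\|\bv-\bx^\star\|^2\le H^2\|\bv-\bx^\star\|^2,
\]
which proves \eqref{eq:eb}.

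\emph{Contraction.} Consider a projected gradient step $\eta\mapsto\eta^+$ on a closed convex set $\mathcal K$, for a convex $F$ with a $(1/\alpha)$-Lipschitz gradient. By \cite[Lemma 2.3]{BT},
\[
\|\eta^+-\eta'\|^2+2\alpha\big(F(\eta^+)-F(\eta')\big)\le\|\eta-\eta'\|^2\qquad\text{for all }\eta'\in\mathcal K .
\]
Take for $\eta'$ the point of $\mathcal K^\star$ nearest to $\eta$, and apply \eqref{eq:qg} and \eqref{eq:eb} at $\eta^+$. This gives
\begin{equation}\label{eq:contr}
\dist(\eta^+,\mathcal K^\star)\le\theta\dist(\eta,\mathcal K^\star).
\end{equation}
Finally, $\|\bv_k-\bx^\star\|\le\sqrt\Gamma\dist(\eta_k,\mathcal K^\star)\le\sqrt\Gamma\,\theta^kH\|\bv_0-\bx^\star\|$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
i) By \eqref{eq:closed}, $\beta_{i,k}\le K\max_{t<k}\rho^{k-t}a_{c,t}$ for $i\in c$. Hence $(\sum_i\pi_i^2\beta_{i,k}^2)^{1/2}\le K\bar\pi\Phi_k$. Since $\|A_i^\dagger\one\|\le\sqrt m/\underline\sigma$, formula \eqref{eq:u} gives
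\[
\|\bu_k-\bv_k\|\le\frac{\sqrt m}{\underline\sigma}\big(\sqrt n\,\omega+K\bar\pi\Phi_k\big).
\]
Lemma \ref{lem:core} then yields \eqref{eq:acc}. If $\rho<1$ and $a_k\to0$, then $\Phi_k\to0$. If the disturbances stop, then $\Phi_k=O(\rho^k)$, and $\bx_k=\bu_k$ for large $k$.

ii) The right side of \eqref{eq:slack} is nonnegative, so $\bu_k$ is feasible. Every agent with $\pi_i>0$ has $r+h_i\le\tau$, and the shares sum to one on each tree. By \eqref{eq:closed},
\[
\sum_i\pi_i\beta_{i,k}\ge K\sum_c\max_{t\le k-\tau}\rho^{k-t}a_{c,t}\ge K\max_{t\le k-\tau}\rho^{k-t}a_t .
\]
Since $s_k\preccurlyeq a_k\one$, identity \eqref{eq:slack} gives
\[
\sum_iA_ix_{i,k}-D\preccurlyeq\Big(a_k-n\omega-K\max_{t\le k-\tau}\rho^{k-t}a_t\Big)\one .
\]
So a violation implies \eqref{eq:record}.

iii) By \eqref{eq:record}, $\underline a>n\omega\ge0$. Let $k_1<\dots<k_V$ be the violating iterations in the window. Put $Q=\lfloor(V-1)/\tau\rfloor$, so that $V\le\tau(Q+1)$, and let $t_q=k_{1+q\tau}$ for $0\le q\le Q$. Then $t_q-t_{q-1}\ge\tau$, and \eqref{eq:record} gives
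\[
a_{t_q}\ge K\rho^{t_q-t_{q-1}}a_{t_{q-1}},\qquad 1\le q\le Q .
\]
Multiplying these inequalities, we obtain $\bar a\ge K^Q\rho^{t_Q-t_0}\underline a$. Since $t_Q-t_0\le T$, we have $Q\ln K\le T\ln(1/\rho)+\ln(\bar a/\underline a)$, which proves \eqref{eq:count}. If $V=T$, then $t_Q-t_0=Q\tau$. Hence $Q\ln(K\rho^\tau)\le\ln(\bar a/\underline a)$, which proves \eqref{eq:run}. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
For a given $k$, let $J=\{t\ge1:k-R<t<k\}$. By the definition of $R$, every agent $i$ has an agent $j(i)$ with $\dist(i,j(i))\ge R$. By \eqref{eq:local},
\begin{equation}\label{eq:blind}
g_{i,k}\ \text{ does not depend on }\ y_{j(i),t},\ t\in J .
\end{equation}

\emph{Proof of a).} For an integer $N\ge1$, let
\[
Z_N=\{\zeta\in\Z^n:\ \one^\tr\zeta=0,\ |\zeta_i|\le N\text{ for }i\ge2\}.
\]
Draw $\zeta^{(1)},\zeta^{(2)},\dots$ independently and uniformly from $Z_N$, and set
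\begin{equation}\label{eq:shares}
(y_{1,t},\dots,y_{n,t})^\tr=s_t\,(e_1+\zeta^{(t)}).
\end{equation}
The net is $s_t$, and $|y_{i,t}|\le(nN+1)\sup_ts_t$. We show that some $N$ has the required property.

Fix $N$, an admissible algorithm and a time $k$. For $\chi\in\Z^n$, modify \eqref{eq:shares} by replacing $e_1$ with $\chi$ at the times $t\in J$ only. Let $\Psi(\chi)$ be the resulting expectation of $g_k$, and put $G(q)=\Psi(qe_1)$ for $q\in\Z$. Thus $G(1)$ is the expectation that we want to bound.

\emph{Step 1: size of $G$.} Let $c_0=\sup_tb_t+K\sup_ts_t$. After the modification, the net at time $t\in J$ is $(\one^\tr\chi)s_t$. By \eqref{eq:adm}, every realization satisfies
\begin{equation}\label{eq:size}
0\le g_k\le c_0\,(1+|\one^\tr\chi|),
\end{equation}
and it satisfies $g_k\le\hat g_k$ if $\one^\tr\chi=0$. Hence
\begin{equation}\label{eq:G}
0\le G(q)\le c_0(1+|q|),\qquad G(0)\le\hat g_k .
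\end{equation}

\emph{Step 2: locality.} We have $\Psi=\sum_i\Psi_i$, where $\Psi_i(\chi)$ is the expectation of $g_{i,k}$. By \eqref{eq:blind}, $\Psi_i$ does not depend on the coordinate $\chi_{j(i)}$. In the alternating sum of $\Psi_i(\chi+\one_{\mathcal S})$ over $\mathcal S\subseteq\mathcal N$, the terms for $\mathcal S\not\ni j(i)$ and $\mathcal S\cup\{j(i)\}$ therefore cancel. Summing over $i$ gives
\begin{equation}\label{eq:mixed}
\sum_{\mathcal S\subseteq\mathcal N}(-1)^{|\mathcal S|}\,\Psi(\chi+\one_{\mathcal S})=0\qquad\text{for all }\chi\in\Z^n .
\end{equation}

\emph{Step 3: symmetrization.} The vector $\iota=\one_{\mathcal S}-|\mathcal S|e_1$ has sum zero, and its coordinates $2,\dots,n$ lie in $\{0,1\}$. Those coordinates identify $Z_N$ with the cube $\{-N,\dots,N\}^{n-1}$. So the laws of $\zeta^{(t)}$ and $\zeta^{(t)}+\iota$ are within total variation distance $n/(2N+1)$.

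Replacing $\zeta^{(t)}$ by $\zeta^{(t)}+\iota$ for all $t\in J$ turns $G(q+|\mathcal S|)$ into $\Psi(qe_1+\one_{\mathcal S})$. There are fewer than $R$ such times. By \eqref{eq:size}, $g_k$ lies in $[0,c_0(1+|q|+n)]$ under both laws. Hence
\[
\big|\Psi(qe_1+\one_{\mathcal S})-G(q+|\mathcal S|)\big|\le\frac{nR\,c_0(1+|q|+n)}{2N+1}.
\]
Combining this with \eqref{eq:mixed} at $\chi=qe_1$ gives
\begin{equation}\label{eq:diff}
\Big|\sum_{h=0}^n(-1)^h\binom nh G(q+h)\Big|\le\frac{2^nnR\,c_0(1+|q|+n)}{2N+1}\qquad\text{for all }q\in\Z .
\end{equation}

\emph{Step 4: passage to the limit.} Suppose that no $N$ has the required property. Then for every $N$ there are an admissible algorithm and a time $k$ whose function $G_N$ satisfies
\[
G_N(1)>\hat g_k+\epsilon\ge G_N(0)+\epsilon .
\]
The constant $c_0$ does not depend on these choices. By \eqref{eq:G} and a diagonal argument, a subsequence of $(G_N)$ converges pointwise on $\Z$ to a function $G_\infty$ with $0\le G_\infty(q)\le c_0(1+|q|)$.

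By \eqref{eq:diff}, the $n$-th finite difference of $G_\infty$ vanishes identically, so $G_\infty$ is a polynomial. The upper bound forces its degree to be at most one. Nonnegativity on all of $\Z$ then forces it to be constant. This contradicts $G_\infty(1)\ge G_\infty(0)+\epsilon$.

\emph{Proof of b).} Fix $k$ and $i$. For each $t\in J$, subtract $s_t$ from $y_{j(i),t}$. By \eqref{eq:blind} this does not change $g_{i,k}$, but it makes the net zero on $J$. Applying \eqref{eq:agent} to the modified disturbance gives
\[
g_{i,k}\le b_{i,k}+\pi_iK\max_{t\le k-R}\rho^{k-t}s_t .
\]
Summing over $i$ gives $g_k\le\hat g_k$.

\emph{Proof of c).} Let $\dist(j_1,j_2)=\Delta$, where $j_1$ is the disturbed agent. Let $J'=\{t\ge1:k-\lceil\Delta/2\rceil<t<k\}$. Write $g(\chi_1,\chi_2)$ for the value of $g_k$ when $y_{j_1,t}=\chi_1s_t$ and $y_{j_2,t}=\chi_2s_t$ for $t\in J'$, all other disturbances being unchanged.

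For $t\in J'$ we have $k-t<\Delta/2$, and no agent is at distance less than $\Delta/2$ from both $j_1$ and $j_2$. By \eqref{eq:local}, each $g_{i,k}$ depends on at most one of $\chi_1$ and $\chi_2$. Since $g\ge0$, it follows that
\[
g(1,0)=g(1,-1)+g(0,0)-g(0,-1)\le g(1,-1)+g(0,0).
\]
Both terms on the right correspond to zero net on $J'$. By \eqref{eq:adm}, each is at most $b_k+K\max_{t\le k-\lceil\Delta/2\rceil}\rho^{k-t}s_t$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
i) Under the random disturbance of Lemma \ref{lem:key}a), Jensen's inequality gives
\[
\E[s_k-g_k]_+\ge[s_k-\E g_k]_+\ge[s_k-\hat g_k]_+-\epsilon .
\]
Sum over $k\le T$. The supremum is at least the expectation, and $\epsilon$ is arbitrary, so \eqref{eq:over} follows. FBRA in configuration (C) has $g_k=\hat g_k$, so it attains equality.

ii) Fix a real number $P\ge R$. For $q\ge1$, define the burst $\mathcal I_q=\{\lceil qP\rceil,\dots,\lceil qP\rceil+R-1\}$. The bursts are disjoint because $\lfloor P\rfloor\ge R$, and their union has density $R/P$. Put $s_k=\rho^{k-qP}$ for $k\in\mathcal I_q$, and $s_k=0$ elsewhere. On the bursts, $\rho^R\le s_k\le1$.

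Let $k\in\mathcal I_q$, and let $t\le k-R$ with $s_t>0$. Then $t\in\mathcal I_{q'}$ for some $q'<q$, so $\rho^{k-t}s_t=\rho^{k-q'P}\le\rho^Ps_k$. Consequently,
\begin{equation}\label{eq:burst}
\hat g_k\le b_k+K\rho^Ps_k\qquad\text{on every burst}.
\end{equation}

Suppose first that the algorithm is agent-wise admissible, and apply the whole disturbance to one agent. Let $K\rho^P<1$. By Lemma \ref{lem:key}b), \eqref{eq:burst} and $b_k\to0$, we have $g_k<s_k$ at all sufficiently late burst times. Hence $\nu^\star\ge R/P$ whenever $P\ge R$ and $P>\ln K/\ln(1/\rho)$. The supremum over these $P$ is the right side of \eqref{eq:law}.

The same argument with Lemma \ref{lem:key}c), and with $(R,K,b_k)$ replaced by $(\lceil\Delta/2\rceil,2K,2b_k)$, proves the second bound in \eqref{eq:law2}.

For the first bound in \eqref{eq:law2}, take $P=\max\{R,\ln(\Lambda K)/\ln(1/\rho)\}$, so that $K\rho^P\le1/\Lambda$. Use the random disturbance of Lemma \ref{lem:key}a). Since $g_k\ge0$, Markov's inequality and \eqref{eq:burst} give, at every burst time,
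\[
\Pr(g_k\ge s_k)\le\frac{\hat g_k+\epsilon}{s_k}\le\frac1\Lambda+\frac{b_k+\epsilon}{\rho^R}.
\]
Since $V_T/T\le1$, the reverse Fatou lemma yields
\[
\E\,\nu\ge\limsup_{T\to\infty}\frac{\E V_T}{T}\ge\frac RP\Big(1-\frac1\Lambda-\frac{\epsilon}{\rho^R}\Big).
\]
Every realization is a bounded disturbance, so $\nu^\star\ge\E\,\nu$. Now let $\epsilon\to0$.

iii) Let $s^{(q)}=b_\infty(\Lambda(K+1))^q$, and let $Q$ be the largest integer with $s^{(Q)}\le\bar a$. Given $\epsilon>0$, choose $k_0$ such that $b_k\le b_\infty+\epsilon$ for $k\ge k_0$. Starting at $k_0$, apply $Q$ consecutive bursts of length $R$, with $s_k=s^{(q)}$ in burst $q=1,\dots,Q$. Put $s_k=0$ at all other times. In burst $q$,
\[
\hat g_k\le b_\infty+\epsilon+Ks^{(q-1)}\le\frac{s^{(q)}}{\Lambda}+\epsilon .
\]
By Lemma \ref{lem:key}a) and Markov's inequality, each of the $QR$ burst times is violating with probability at least $1-1/\Lambda-2\epsilon/b_\infty$. Sum these probabilities and let $\epsilon\to0$. \qed

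\section{Proof of Theorem \ref{thm:hind}}\label{app:hind}
i) Let $\bd_k$ be the vector $\bd$ with the root's block replaced by \eqref{eq:inloop}. The root can compute this block by Appendix \ref{app:prop}. Then $\bd_k\to\bd^\circ$, where $\sum_id_i^\circ=D-\bar s$. As in \eqref{eq:vfeas},
\begin{equation}\label{eq:hslack}
D-\sum_iA_iu_{i,k}\succcurlyeq\omega_k\one+\max_{t\le k-R}[s_t]_+\succcurlyeq0,
\end{equation}
so the commands are feasible.

By strong convexity, Assumption \ref{as:3} holds at $\bx^\circ$. Hence \eqref{eq:contr} applies to the problem with data $\bd^\circ$, whose set $\mathcal K^\star$ we denote by $\mathcal K^\circ$. The actual step from $\eta_{k-1}$ evaluates $\nabla f$ at $\bA^\dagger\bd_{k-1}+M\eta_{k-1}$ instead of $\bA^\dagger\bd^\circ+M\eta_{k-1}$. Since projections are nonexpansive,
\[
\dist(\eta_k,\mathcal K^\circ)\le\theta\dist(\eta_{k-1},\mathcal K^\circ)+\frac{\alpha\ell\sqrt\Gamma}{\underline\sigma}\|\bd_{k-1}-\bd^\circ\| .
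\]
The last term tends to zero and $\theta<1$, so $\dist(\eta_k,\mathcal K^\circ)\to0$. Therefore $\bu_k=\bA^\dagger\bd_k+M\eta_k\to\bx^\circ$.

ii) Suppose that resource $l$ is exceeded at $V^{(l)}$ times $k\le T$. By \eqref{eq:hslack}, at each of them
\[
e_l^\tr s_k>\omega_T+\max_{t\le k-R}[e_l^\tr s_t]_+ .
\]
Keep every $R$-th of these times, starting with the first. This leaves at least $V^{(l)}/R$ times, spaced at least $R$ apart. Along them, $e_l^\tr s_k$ starts above $\omega_T$ and increases by more than $\omega_T$ at each step. Hence $V^{(l)}\omega_T/R\le e_l^\tr\bar s$. Summing over $l$ proves the claim.

iii) For every $\bar s\ge0$, the tightened constraint is active at $\bx^\circ$. Otherwise $\bx^\circ$ would minimize $f$ without constraints and be strictly feasible for \eqref{eq:P}. It would then equal $\bx^\star$, at which the constraint is tight, a contradiction. So $\bu_k\to\bx^\circ$ implies $g_k\to\bar s$.

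We disturb one agent with single pulses of net size $1-2^{-q}$, $q=1,2,\dots$, at times chosen inductively. Suppose that $q\ge0$ pulses have been placed. If no further pulse came, $g_k$ would converge to $1-2^{-q}$. So there is a later time $k$ at which $g_k<1-2^{-(q+1)}$. Place the next pulse at this time. It does not affect $\bu_k$, so iteration $k$ is violating. The resulting disturbance is bounded and causes infinitely many violations. \qed

\end{document}
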